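# Clustered Bundling Is Maximin Optimal up to a Constant for Independent Valuations with Known Means and Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A seller offers $n$ products to a customer with additive, nonnegative, independent valuations. It knows only the mean and variance of each valuation, and each mean exceeds the marginal cost. Chen, Hu, and Perakis (2022) proposed clustered bundling for this setting: partition the products and post one price per part. We ask how much worst-case profit this gives up against the best menu over all $2^n$ bundles. ***Academic/practical relevance:*** Existing guarantees compare a simple scheme with a fully informed seller, so they do not separate the cost of simplicity from the cost of ignorance. ***Methodology:*** Against an arbitrary menu, we construct independent two-point valuations that hold its profit below a closed-form bound. ***Results:*** Clustering by the ratio of variance to mean margin secures at least $1/33$ of the maximin profit over all deterministic menus. The partition that maximizes the profit lower bound of Chen et al. is consecutive in this ratio and can be found in quadratic time. With random prices, clustering secures $1/32$ of the maximin profit over all mechanisms. In contrast, with zero costs, the better of separate sales and the pure bundle loses a worst-case factor of $\Theta(\sqrt n)$ in the deterministic problem and $\Theta(\log\log n)$ in the randomized one. ***Managerial implications:*** Products should be grouped by their variance per dollar of margin. When that ratio varies widely, many bundles may be needed.

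**Keywords:** robust pricing • mixed bundling • clustered bundling • maximin profit • performance guarantee

## 1. Introduction

Consider a seller who knows only the mean and variance of the valuation for each of its products. Bundling helps this seller by pooling risk. It can also hurt, because one price must then serve products whose risks have very different sizes. Chen et al. (2022) propose a compromise called clustered bundling. The catalog is partitioned, each cluster carries its own robust price, and the customer buys any clusters she likes. They form clusters heuristically, by ranking means or by running a generic clustering algorithm.

Is this the right kind of menu? The seller could instead offer overlapping bundles, nested tiers, or mutually exclusive options. Chen et al. evaluate their schemes against an upper bound on the profit of a fully informed seller. That ratio can be arbitrarily small even for a single product, where their price is exactly maximin optimal. It therefore cannot tell us whether a richer menu would help.

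We compare clustered bundling with the best menu available to a seller with the *same* information. The difficulty is that a menu has exponentially many prices, and its worst case is a nonconvex problem over product distributions. We determine the resulting maximin value up to a universal constant and show that clustering attains it up to such a constant.

### 1.1. Contributions

Throughout, valuations are additive, nonnegative, and independent, with means above costs.

First, we solve the clustering problem of Chen et al. exactly. Their profit lower bound is maximized by sorting products by variance over margin and cutting the list into intervals (Theorem 1).

Second, we give a closed-form upper bound on the worst-case profit of every deterministic menu (Theorem 2). Clustered bundling comes within a factor of 33 of it, for any number of products and any costs, means, and variances (Theorem 3). This is our main result.

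Third, we show that many clusters can be necessary. A limit of $K$ multiproduct clusters costs a worst-case factor of $\Theta(\sqrt{n/K})$ (Theorem 4).

Finally, we treat lotteries (Theorems 5 and 6) and, for zero costs, the relative regret criterion (Corollary 1).

Table 1 shows that a familiar lesson for known distributions, that either separate sales or the pure bundle is approximately optimal, fails under moment information.

**Table 1.** Worst-Case Loss Factor Against the Optimum of the Same Problem (Zero Costs)

| Information and instruments | Better of separate sales and pure bundle | Clustered bundling |
|---|---|---|
| Known distributions (Huang 2026) | at most 2.645 | at most 2.645 |
| Means and variances, lotteries allowed | $\Theta(\log\log n)$ | at most 32 |
| Means and variances, deterministic menus | $\Theta(\sqrt n)$ | at most 33 |

## 2. Literature Review

For one product with known mean and variance, Azar and Micali (2013) and Chen et al. (2022) find the maximin posted price. Carrasco et al. (2018) find the maximin random price, and van Eck et al. (2026) study randomization over finitely many prices.

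For several products, the work closest to ours besides Chen et al. is Giannakopoulos et al. (2023). They bound the performance of separate sales and the pure bundle against an informed seller, with factors that grow with the coefficients of variation. Our benchmark is the maximin optimum of the given instance, and our factors are constants. Li and Prokhorov (2024) argue that under independence, mixed bundling does not improve on the pure bundle in the worst case. In our model, with nonnegative valuations and unequal moments, Theorem 4 shows that the improvement can be unbounded. Van Eck et al. (2025) prove that the pure bundle is asymptotically optimal for independent goods with a common mean and mean absolute deviation.

Another stream lets nature choose the correlations. Carroll (2017) then finds separate sales optimal. Che and Zhong (2025) find it optimal to sell groups at random prices when the seller's dispersion information concerns the totals of those groups. Their partition is part of the information structure. Ours must be chosen, and nature is confined to independent valuations.

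With known independent distributions, Babaioff et al. (2014) show that the better of separate sales and the pure bundle is a 6-approximation, and Huang (2026) improves the factor to 2.645. Rubinstein (2016) studies clustered bundling in that setting under the name *partition mechanisms*. These results do not transfer to our problem, because their prices depend on the distribution.

We borrow several tools. Theorem 1 applies the consecutive-partition principle of Chakravarty et al. (1985); our observation is that the objective has the convexity it requires. Charging all but one product at full value is an idea from Hart and Nisan (2017) and Cai et al. (2016), and Hart and Nisan also use geometrically spaced scales to defeat the pure bundle. Log-uniform prices and truncated equal-revenue distributions are standard in robust pricing (Bergemann and Schlag 2008, Carrasco et al. 2018). To our knowledge, the menu-dependent construction behind Theorem 2 is new.

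## 3. The Model

Product $i\in[n]=\{1,\dots,n\}$ has marginal cost $c_i\ge0$ and valuation $V_i\ge 0$. Let $\mathscr F$ be the set of laws under which the $V_i$ are independent, with means $\mu_i>c_i$ and variances $\sigma_i^2>0$. Define

$$X_i=V_i-c_i,\qquad m_i=\mu_i-c_i,\qquad s_i=\sigma_i^2,\qquad d_i=s_i/m_i .$$

We call $m_i$ the *margin* and $d_i$ the *dispersion* of product $i$, and we index products so that $d_1\le\dots\le d_n$. For a vector $a$, write $a(S)=\sum_{i\in S}a_i$. Let $M=m([n])$. All prices are quoted net of cost.

A *menu* $\mathbf p$ offers any collection of subsets $S$ at prices $p_S$, including the empty set at price zero. The customer picks an offer that maximizes $X(S)-p_S$, with ties broken by any fixed rule. Schemes that let her combine offers are covered by listing every allowed combination. With $\pi(\mathbf p;F)$ denoting expected profit, the maximin profit of mixed bundling is

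$$\mathrm{OPT}=\sup_{\mathbf p}\ \inf_{F\in\mathscr F}\pi(\mathbf p;F).$$

By Cantelli's inequality, a cluster $S$ priced at $m(S)-k\sqrt{s(S)}$ sells with probability at least $k^2/(1+k^2)$. It can therefore secure

$$L(S)=\max_{k\ge0}\ \frac{k^2}{1+k^2}\Big(m(S)-k\sqrt{s(S)}\Big),\qquad L(\emptyset)=0. \tag{1}$$

The maximizer solves $k^3+3k=2m(S)/\sqrt{s(S)}$ and gives the robust price of Chen et al. (2022, Theorem 1). We call $\sum_S L(S)$, summed over the clusters of a partition, the *certificate* of that partition. The largest certificate is denoted $C^*$, so $C^*\le\mathrm{OPT}$.

Taking $k\sqrt{s(S)}=2m(S)/3$ in (1) gives the first inequality below, and dropping the denominator $1+k^2$ gives the second:

$$\frac{4\,m(S)^3}{27\,s(S)+12\,m(S)^2}\ \le\ L(S)\ \le\ \frac{4\,m(S)^3}{27\,s(S)}. \tag{2}$$

All proofs are in the appendix.

## 4. Clustered Bundling vs. Mixed Bundling

### 4.1. The Best Clusters

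**Theorem 1 (Dispersion-Ranked Clustering).** *Every partition can be replaced by a partition into intervals of the order $d_1\le\dots\le d_n$ that has no more clusters and at least as large a certificate. Hence $C^*=C_n$, where $C_0=0$ and*

$$C_j=\max_{0\le i<j}\big\{C_i+L(\{i+1,\dots,j\})\big\}.$$

The recursion takes $O(n^2)$ evaluations of a closed-form expression. Its certificate is at least that of every clustering heuristic in Chen et al. The next example shows that the ranking statistic matters.

**Example 1 (Ranking by Means).** Let $n=2N$, let costs be zero, and let $1\le\mu_1<\dots<\mu_n\le2$ (here products are indexed by mean). Set $s_i=N$ for odd $i$ and $s_i=N^3$ for even $i$. By (2), the cluster of all odd products has $L\ge 4N/39$.

In a mean-ranked partition, each cluster is an odd singleton or contains an even product. By (2), these two kinds contribute at most $32/27$ and $256/27$ in total. Every mean-ranked certificate is thus below 11, while $C^*$ grows linearly in $n$.

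### 4.2. A Guarantee Against Every Menu

Let $w_i=\sum_{j\ge i}m_j/d_j$, with $w_{n+1}=0$, and define

$$W=\sum_{i=1}^n\Big[m_i-d_i\big(e^{-w_{i+1}}-e^{-w_i}\big)\Big].$$

**Theorem 2 (Upper Bound for Mixed Bundling).** $\mathrm{OPT}\le 2W$.

The idea is as follows. Nature goes through the products in order of dispersion. It gives each the largest sure value it can, up to the product's margin, while keeping every bundle's sure value at most half its price. The rest of the mean is placed in a random upward jump.

A product receives a jump only if some bundle containing it has reached this limit. That bundle is cheap, and the customer can use it to keep the jump as her own surplus. So the seller never collects the jump of the most dispersed product that jumps.

To match this bound, define the *bands* $B_j=\{i:4^{j-1}<d_i\le4^j\}$ for integers $j$.

**Theorem 3 (Performance Guarantee).** *Selling each nonempty band as one bundle at its robust price secures*

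$$\sum_j L(B_j)\ \ge\ \frac{W}{16.2}\ \ge\ \frac{\mathrm{OPT}}{33}.$$

*In particular, $W/16.2\le C^*\le\mathrm{OPT}\le 2W$.*

The band rule assigns each product using only that product's data, and it needs at most $2+\log_4(d_n/d_1)$ prices. For a particular catalog, $C^*/\min\{2W,M\}$ is a computable guarantee that can be much better than $1/33$.

Certificates remain valid when valuations are merely nonpositively correlated, and enlarging $\mathscr F$ can only lower the maximin value. Theorem 3 therefore holds for that larger class too. It also shows that knowing independence, rather than only nonpositive correlation, is worth at most a constant factor.

### 4.3. How Many Bundles Are Needed?

Let $\mathrm{OPT}_K$ be the maximin profit over clustered bundling schemes with at most $K$ clusters of two or more products. Any prices and any number of singletons are allowed. Let SEP and PB be the maximin profits of separate sales and the pure bundle. These three quantities are true worst-case profits over $\mathscr F$, not certificates.

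**Theorem 4 (The Cost of Few Bundles).** *Let $1\le K\le n$.*

(a) *Every instance satisfies $\mathrm{OPT}\le33\big(1+\sqrt{n/K}\big)\mathrm{OPT}_K$. With zero costs, also $\mathrm{OPT}\le33\sqrt{n\cdot\mathrm{SEP}\cdot\mathrm{PB}}$.*

(b) *Some zero-cost instance satisfies $\mathrm{OPT}\ge\frac1{165}\sqrt{n/K}\ \mathrm{OPT}_K$.*

Both SEP and PB are at most $\mathrm{OPT}_1$. With zero costs, the better of them therefore loses a worst-case factor of $\Theta(\sqrt n)$. Moreover, a partition with a constant guarantee may need a number of bundles linear in $n$. The instances in part (b) have dispersions spread over many orders of magnitude. By Theorem 3, a large loss requires such a spread.

## 5. Alternative Instruments and Criteria

### 5.1. Random Prices

Now let the seller use any incentive-compatible, individually rational mechanism, including menus of lotteries. Denote the maximin profit by $\mathrm{OPT}^r$. Write $\ln^+x=\max\{\ln x,0\}$, and define $R>0$ by

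$$R=\sum_{i=1}^n\frac{m_i}{\lambda_i},\qquad \lambda_i=1+\ln^+(d_i/R).$$

There is exactly one solution, because each $R\lambda_i$ increases continuously and strictly from $0$ to $\infty$ in $R$. Define the *classes* $T_j=\{i:2^j\le\lambda_i<2^{j+1}\}$ for $j\ge0$.

**Theorem 5 (Guarantee Against Every Mechanism).** *We have $\mathrm{OPT}^r\le2R$. Selling each nonempty class $T$ as one bundle, at a log-uniform random price between $m(T)/4$ and $m(T)+s(T)/m(T)$, secures at least $R/16\ge\mathrm{OPT}^r/32$.*

The clusters are again intervals of dispersion. They are much wider than the bands, because a random price covers many scales at once. Even so, a single bundle is not enough. Let $\mathrm{SEP}^r$ and $\mathrm{PB}^r$ be the maximin profits of separate sales and the pure bundle with random prices.

**Theorem 6 (Separate Sales or Pure Bundle with Random Prices).** *Over zero-cost instances with $n$ products, the supremum of $\mathrm{OPT}^r/\max\{\mathrm{SEP}^r,\mathrm{PB}^r\}$ is $\Theta(\log\log n)$ as $n\to\infty$.*

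### 5.2. Relative Regret

Return to deterministic menus. Let $\Pi(F)=\sup_{\mathbf p}\pi(\mathbf p;F)$ be an informed seller's profit. The share $\rho(\mathbf p)=\inf_{F\in\mathscr F}\pi(\mathbf p;F)/\Pi(F)$ is one minus the worst relative regret against that seller.

**Corollary 1 (Relative Regret).** *With zero costs, every menu has $\rho\le4W/M$, and the band rule has $\rho\ge W/(16.2M)$. The band rule thus attains at least $1/65$ of the best achievable share.*

## 6. Concluding Remarks

With independent valuations and known means and variances, clustered bundling is maximin optimal up to a constant, with or without lotteries. In both cases the clusters are intervals in the ratio of variance to margin.

Two questions remain open. The orders in Theorems 4 and 6 are tight, but we do not claim that the constants 33 and 32 are. Also, Theorem 1 optimizes the certificate exactly, whereas for the true worst-case profit of a partition we obtain only the constant factor of Theorem 3.

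## Appendix. Proofs

Let $\mathscr F_0$ be the set of laws under which the $X_i$ are independent and nonnegative, with means $m_i$ and variances *at most* $s_i$. A law on $[0,d_i]$ with mean $m_i$ qualifies, because its second moment is at most $m_id_i=s_i$.

**Lemma 1.** *For any menu or mechanism, the worst-case profit over $\mathscr F$ is at most its profit under any $F\in\mathscr F_0$.*

*Proof.* Independently for each $i$, replace $X_i$ with probability $\epsilon$ by a nonnegative two-point variable with mean $m_i$. Such a variable can have any positive variance, so we can make the variance of the mixture exactly $s_i$. Call the resulting law $F^\epsilon\in\mathscr F$.

By individual rationality, profit is at most $X([n])$. This has mean $M$ whichever coordinates are replaced. Hence $\pi(F^\epsilon)\le(1-\epsilon)^n\pi(F)+n\epsilon M$. Let $\epsilon\to0$. ∎

We also use the inequality

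$$(2+z)e^{-z}-2+z\ge0\qquad(z\ge0). \tag{3}$$

Its left side vanishes at zero and has derivative $1-(1+z)e^{-z}\ge0$. Equivalently, $1-e^{-z}\le 2z/(2+z)$.

### Proof of Theorem 1

For each cluster $S$ of the given partition, let $k_S$ attain (1), and put $\sigma_S=\sqrt{s(S)}$. Every set $T$ satisfies $\sqrt{s(T)}\le(s(T)+\sigma_S^2)/(2\sigma_S)$. Using $k_S$ in (1) for $T$ gives

$$L(T)\ge\sum_{i\in T}m_i(\alpha_S-\beta_Sd_i)-\gamma_S, \tag{4}$$

where

$$\alpha_S=\frac{k_S^2}{1+k_S^2},\qquad \beta_S=\frac{\alpha_Sk_S}{2\sigma_S},\qquad \gamma_S=\frac{\alpha_Sk_S\sigma_S}{2}.$$

Inequality (4) also holds for $T=\emptyset$, and it is an equality for $T=S$.

Reassign each product $i$ to the label $S$ that maximizes $\alpha_S-\beta_Sd_i$, breaking ties by a fixed priority. The sum of the right sides of (4) does not fall, so neither does the certificate. The values of $d$ at which a given label wins form an intersection of half-lines, which is an interval. The recursion follows by conditioning on the last interval. ∎

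### Proof of Theorem 2

Fix a menu. By Lemma 1, it suffices to find $F\in\mathscr F_0$ under which it earns at most $2W$.

Add $-\min_Sp_S\ge0$ to every price, including that of the empty set. This leaves all choices unchanged and weakly raises all payments. We may therefore assume that all prices are nonnegative and that some offer is free.

*Step 1: The distribution.* For $i=1,\dots,n$ in turn, let $b_i$ be the largest number in $[0,m_i]$ such that

$$b(S\cap[i])\le p_S/2\quad\text{for every offered }S.$$

By induction, $b_i=0$ is feasible, so $b_i$ exists. At the end, $b(S)\le p_S/2$ for every offer. Put $x_i=m_i-b_i$. If $x_i>0$, maximality of $b_i$ gives an offer $S_i\ni i$ with

$$b(S_i\cap[i])=p_{S_i}/2. \tag{5}$$

Let the $\xi_i$ be independent Bernoulli variables with means $q_i=x_i^2/(x_i^2+s_i)$. Set

$$X_i=b_i+J_i\xi_i,$$

where $J_i=x_i/q_i$ if $x_i>0$ and $J_i=0$ otherwise. Then $X_i$ has mean $m_i$ and variance $s_i$ or $0$, so the joint law $F$ lies in $\mathscr F_0$.

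*Step 2: The payment.* Let $\tau$ be the largest $i$ with $\xi_i=1$, and let $\tau=0$ if there is none. Let $S$ be the chosen offer.

If $\tau=0$, the customer's surplus is $b(S)-p_S\le-p_S/2$. The free offer gives nonnegative surplus, so $p_S=0$.

If $\tau=i\ge1$, then $x_i>0$. By (5), the offer $S_i$ gives surplus at least

$$J_i+b(S_i\cap[i])-p_{S_i}=J_i-b(S_i\cap[i])\ge J_i-b([i]).$$

The chosen offer gives surplus at most $J_i+\sum_{j<i}J_j\xi_j-p_S/2$. Comparing the two,

$$p_S\le2\,b([i])+2\sum_{j<i}J_j\xi_j .$$

The event $\{\tau=i\}$ is independent of $\xi_1,\dots,\xi_{i-1}$, and $\mathsf E[J_j\xi_j]=x_j$. Thus $\mathsf E[p_S\mid\tau=i]\le2\big(m([i-1])+b_i\big)$.

*Step 3: Removing the dependence on the menu.* Let $P_i=\mathsf P(\tau\le i)=\prod_{j>i}(1-q_j)$, so that $\mathsf P(\tau=i)=q_iP_i$. Step 2 gives

$$\tfrac12\,\pi(\mathbf p;F)\le\sum_i\big[m_i(1-P_i)+b_iq_iP_i\big]=\sum_i\big[m_i-(m_i-b_iq_i)P_i\big]. \tag{6}$$

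Put $z_i=m_i/d_i=m_i^2/s_i$. Since $1-q_j\ge1/(1+z_j)\ge e^{-z_j}$, we have $P_i\ge e^{-w_{i+1}}$. Writing $x_i=\theta m_i$ with $\theta\in[0,1]$,

$$\frac{b_iq_i}{m_i}=\frac{(1-\theta)\theta^2z_i}{1+\theta^2z_i}\le\frac{z_i}{2+z_i},$$

because $(1-\theta)\theta^2(2+z_i)\le1+\theta^2z_i$. By (3),

$$m_i-b_iq_i\ge d_i\,\frac{2z_i}{2+z_i}\ge d_i(1-e^{-z_i}).$$

Substituting both lower bounds in (6) shows that its right side is at most $W$. ∎

### Proof of Theorem 3

Lay the products in order along $[0,M]$, giving product $i$ an interval of length $m_i$ on which $d(t)=d_i$. Let $w(t)=\int_t^Mdu/d(u)$. Integrating over each product's interval shows that

$$W=\int_0^M\big(1-e^{-w(t)}\big)\,dt.$$

For each nonempty band, define

$$Z_j=\sum_{i\in B_j}\frac{m_i}{d_i},\qquad H_j=\frac{m(B_j)}{Z_j},\qquad Q_j=1-e^{-Z_j},\qquad G_j=H_j(Z_j-Q_j).$$

Since $H_j$ is a weighted harmonic mean of the dispersions in the band, $H_j=4^jy_j$ with $y_j\in(1/4,1]$. All sums below run over nonempty bands.

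*Step 1: Separating the bands.* The function $1/d(t)$ is nonincreasing, so its average over a final segment of band $j$ is at most $1/H_j$. At distance $u$ from the right end of that band, we therefore have $w\le u/H_j+\sum_{l>j}Z_l$. Integrating over $u\in[0,H_jZ_j]$, the band contributes to $W$ at most

$$G_j+H_jQ_j\Big(1-e^{-\sum_{l>j}Z_l}\Big)\le G_j+\sum_{l>j}H_jQ_jQ_l .$$

With $Q=1-e^{-Z}$, the function $2(Z-Q)-Q^2$ vanishes at zero and has derivative $2Q^2\ge0$. Hence $Q_j^2\le2G_j/H_j$. For $l>j$ it follows that

$$H_jQ_jQ_l\le2\sqrt{\frac{H_j}{H_l}\,G_jG_l}\le2^{\,j-l}\Big(2y_jG_j+\frac{G_l}{2y_l}\Big).$$

Summing the geometric series gives

$$W\le\sum_j\Big(1+2y_j+\frac1{2y_j}\Big)G_j. \tag{7}$$

*Step 2: A single band.* Fix a band $B=B_j$ and drop the index. Put $D=4^j$ and $\kappa=s(B)/(m(B)H)$. Every $d\in[D/4,D]$ satisfies $d+D^2/(4d)\le5D/4$. Averaging this over the band with weights $m_i$ gives $\kappa y+1/(4y)\le5/4$, that is,

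$$\kappa\le\frac{5y-1}{4y^2}.$$

By (2), $L(B)\ge4HZ^2/(27\kappa+12Z)$.

The function $3Z^2-(6+2Z)(Z-Q)$ vanishes at zero, and its derivative is twice the left side of (3). Hence $G\le3HZ^2/(6+2Z)$, and

$$\frac{G}{L(B)}\le\frac{81\kappa+36Z}{24+8Z}\le\max\Big\{\frac{27\kappa}8,\ \frac92\Big\}.$$

It remains to multiply by the weight in (7). That weight is at most $7/2$ on $[1/4,1]$, and $\frac92\cdot\frac72<16.2$. For the other term, put $v=1/y$. Then

$$\frac{27}{8}\cdot\frac{5y-1}{4y^2}\Big(1+2y+\frac1{2y}\Big)=\frac{27}{64}\big(20+6v+3v^2-v^3\big)\le\frac{27}{64}\big(28+6\sqrt3\big)<16.2,$$

where the maximum over $v>0$ is attained at $v=1+\sqrt3$.

So (7) gives $W\le16.2\sum_jL(B_j)$. Theorem 2 completes the proof. ∎

### Proof of Theorem 4

(a) Let $A_S=\sum_{i\in S}L(\{i\})$ and $A=A_{[n]}$. If $k$ attains (1) for $S$, use $k/\sqrt{|S|}$ for each of its products. Since $\sum_{i\in S}\sigma_i\le\sqrt{|S|\,s(S)}$,

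$$A_S\ge\frac{k^2}{|S|+k^2}\Big(m(S)-k\sqrt{s(S)}\Big)\ge\frac{L(S)}{|S|}.$$

For any disjoint clusters that each have $L(S)\le h$, the Cauchy–Schwarz inequality then gives

$$\sum_SL(S)\le\sum_S\sqrt{h\,|S|\,A_S}\le\sqrt{hnA}. \tag{8}$$

Take a partition attaining $C^*$, and let $U$ be the sum of its $K$ largest values of $L$. Keeping those clusters and selling everything else separately shows that $U\le\mathrm{OPT}_K$. Also $A\le\mathrm{SEP}\le\mathrm{OPT}_K$. Applying (8) to the remaining clusters with $h=U/K$ gives $C^*\le(1+\sqrt{n/K})\,\mathrm{OPT}_K$.

With zero costs, $X([n])\ge X(S)$, so $L(S)\le\mathrm{PB}$ for every $S$. Then (8) gives $C^*\le\sqrt{n\cdot\mathrm{SEP}\cdot\mathrm{PB}}$. In both cases, apply Theorem 3.

(b) Let $g=\lceil\sqrt{n/K}\rceil$. Divide the products into groups $j=1,2,\dots$ of size $g$, the last possibly incomplete. In group $j$, set $m_i=2^j/g$ and $d_i=4^j$.

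A complete group has total margin $2^j$ and total variance $8^j$, so $L\ge4/33$ by (2). There are $\lfloor n/g\rfloor\ge n/(2g)\ge\sqrt{nK}/4$ complete groups. Thus $\mathrm{OPT}\ge\sqrt{nK}/33$.

Now fix a scheme with at most $K$ multiproduct clusters. Nature treats its clusters separately. It either holds a product *constant* at $m_i$, or makes it *rare*: equal to $d_i$ with probability $m_i/d_i$ and zero otherwise. Both choices are allowed by Lemma 1. Only positive prices $p$ can earn a profit.

For a singleton, nature holds the product constant if $p>m_i$ and makes it rare otherwise. The singleton earns at most $m_i^2/d_i=1/g^2$.

For a larger cluster, let $j=\max\{1,\lfloor\log_2p\rfloor\}$, so that $2^j-2<p<2^{j+1}$. Nature holds its products from groups below $j$ constant and makes the rest rare. The constant products are worth at most $2^j-2$, so a sale requires some rare product to be positive. This has probability at most $\sum_{l\ge j}2^{-l}=2^{1-j}$, and the cluster earns at most 4.

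Hence $\mathrm{OPT}_K\le4K+n/g^2\le5K$, which gives the claim. ∎

### Proof of Theorem 5

*Upper bound.* Put $r_i=m_i/\lambda_i$, so that $\sum_ir_i=R$. Call product $i$ *high* if $d_i>R$. Hold every other product constant at $m_i=r_i$. For a high product, let $X_i\in[0,d_i]$ satisfy

$$\mathsf P(X_i\ge y)=\frac{r_i}{\max\{y,R\}},\qquad0<y\le d_i .$$

Its mean is $r_i\lambda_i=m_i$, so the product law lies in $\mathscr F_0$. If no product is high, profit is at most $M=R$. Otherwise, let $\bar r\le R$ be the sum of $r_i$ over high products. Let $I$ be the high product with the largest value, with ties broken by index.

Fix a mechanism with allocation probabilities $a(X)$ and customer surplus $u(X)\ge0$. Its profit is

$$a\cdot X-u\le(a_IX_I-u)+\sum_{j\ne I}X_j. \tag{9}$$

For the first term, fix a high product $i$ and all values except $X_i=x$. The event $\{I=i\}$ is an upper interval $\mathcal I$ of values of $x$. By incentive compatibility, $a_i$ is nondecreasing in $x$, and $u$ is its integral plus a constant. Put $\tilde a=a_i\mathbf 1_{\mathcal I}$. Since $u\ge0$,

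$$\big(x\,a_i(x)-u(x)\big)\mathbf 1_{\mathcal I}(x)\le x\,\tilde a(x)-\int_0^x\tilde a(y)\,dy.$$

The right side is the payment in a truthful single-product mechanism. Such a mechanism earns no more than the best posted price (Myerson 1981), which here earns $r_i$. So the first term of (9) has mean at most $\bar r$.

For the second term, the constant products contribute $R-\bar r$. Let $N_y$ count the high products with $X_j\ge y$. The high products other than $I$ contribute

$$\int_0^\infty\mathsf E(N_y-1)^+dy\le\int_0^\infty\mathsf E\binom{N_y}{2}dy\le\int_0^\infty\frac{\bar r^{\,2}\,dy}{2\max\{y,R\}^2}=\frac{\bar r^{\,2}}{R}\le\bar r.$$

The total is at most $R+\bar r\le2R$, and Lemma 1 applies.

*Lower bound.* Fix a set $T$, and write $m=m(T)$, $s=s(T)$, and $X=X(T)$. Let $\alpha=m/4$ and $\beta=m+s/m$. A log-uniform price on $[\alpha,\beta]$ earns

$$\frac{\int_\alpha^\beta\mathsf P(X\ge y)\,dy}{\ln(\beta/\alpha)}\ge\frac{m-\alpha-\mathsf E(X-\beta)^+}{\ln(\beta/\alpha)}.$$

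Since $(X-\beta)^+\le(X-m)^2/(4(\beta-m))$, we have $\mathsf E(X-\beta)^+\le m/4$. The profit is therefore at least

$$\Lambda(T)=\frac{m}{2\ln(4+4s/m^2)}.$$

Call a class *light* if $m(T_j)<R/4$ and *heavy* otherwise. In the sum $R=\sum_im_i/\lambda_i$, class $j$ contributes at most $2^{-j}m(T_j)$. The light classes thus contribute at most $R/2$, and $\sum_{\text{heavy}}2^{-j}m(T_j)\ge R/2$.

Every product has $d_i\le Re^{\lambda_i-1}$. For a heavy class $T_j$, this gives

$$\ln(4+4s/m^2)\le\ln\big(4+16e^{2^{j+1}-1}\big)\le2^{j+1}+2\le2^{j+2}.$$

Consequently,

$$\Lambda(T_j)\ge2^{-j}m(T_j)/8. \tag{10}$$

Summing over the heavy classes gives at least $R/16$. ∎

### Proof of Theorem 6

*Upper bound.* Divide the terms of $R=\sum_im_i/\lambda_i$ into four kinds.

1. Products in light classes contribute at most $R/2$.
2. Products with $m_i<R/(4n)$ contribute at most $R/4$.
3. Any other product with $\lambda_i\ge\ln(8n)$ has $4+4d_i/m_i\le4+16ne^{\lambda_i-1}\le8ne^{\lambda_i}\le e^{2\lambda_i}$. Hence $\Lambda(\{i\})\ge m_i/(4\lambda_i)$, and these products contribute at most $4\,\mathrm{SEP}^r$.
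4. The rest lie in at most $1+\log_2\ln(8n)$ heavy classes. With zero costs, $\Lambda(T_j)\le\mathrm{PB}^r$. By (10), each such class contributes at most $8\,\mathrm{PB}^r$.

Thus $R/4\le4\,\mathrm{SEP}^r+8(1+\log_2\ln(8n))\,\mathrm{PB}^r$. The bound follows from $\mathrm{OPT}^r\le2R$.

*Lower bound.* For large $n$, let $\ell\ge2$ be the largest integer with $\ell\lceil e^{2^\ell}\rceil\le n$, so that $\ell=\Theta(\log\log n)$. Divide the products into groups $j=1,\dots,\ell$ of sizes $g_j\ge e^{2^\ell}$. Write $D_j=e^{2^j}$ for $j\ge0$. In group $j$, set $m_i=2^j/g_j$ and $d_i=D_j$.

At $R_0=2\ell/3\ge1$, we have $1+\ln^+(D_j/R_0)\le\frac32\,2^j$. So $\sum_im_i/(1+\ln^+(d_i/R_0))\ge R_0$, which implies $R\ge R_0$. By Theorem 5, $\mathrm{OPT}^r\ge\ell/24$.

For separate sales, apply Theorem 5 to each product alone, and call its fixed point $R_i$. Since $R_i\le m_i$, we have $d_i/R_i\ge g_j$, and hence $R_i\le2^{-\ell}m_i$. Therefore $\mathrm{SEP}^r\le2\sum_iR_i\le4$.

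For the pure bundle, let each $X_i$ in group $j$ lie in $[0,D_j]$, with

$$\mathsf P(X_i\ge y)=\frac{2^j}{1+2^{j-1}}\cdot\frac{1}{g_j\max\{y,D_{j-1}\}},\qquad0<y\le D_j.$$

Its mean is $m_i$, so the product law lies in $\mathscr F_0$.

Let $\nu(y)=\sum_i\mathsf P(X_i\ge y)$. The first group $j$ with $D_j\ge y$ contributes at most $2/\max\{y,1\}$. Later groups contribute at most $2\sum_{l\ge j}1/D_l\le3/D_j$. Hence $\nu(y)\le5/\max\{y,1\}$.

Prices below 1 earn at most 1. For a price $p\ge1$, let $Y=\sum_i\min\{X_i,p\}$. Then

$$\mathsf EY=\int_0^p\nu(y)\,dy\le5(1+\ln p),\qquad \operatorname{Var}Y\le\int_0^p2y\,\nu(y)\,dy\le10p.$$

A sale implies $Y\ge p$, so the price earns at most

$$\frac{\mathsf E[Y^2]}{p}\le10+\frac{25(1+\ln p)^2}{p}\le10+\frac{100}{e}<47.$$

This holds for every price under one fixed law, so $\mathrm{PB}^r\le47$ by Lemma 1. The ratio is therefore $\Omega(\ell)$. ∎

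### Proof of Corollary 1

With zero costs, $\Pi(F)\le M$ for every $F\in\mathscr F$. Theorem 3 then gives the guarantee for the band rule.

For an arbitrary menu, take the law $F$ from the proof of Theorem 2. An informed seller can price product $i$ just below $b_i$ or just below $J_i$, and so earn arbitrarily close to $\max\{b_i,x_i\}\ge m_i/2$ from it. Under the perturbed law of Lemma 1, we therefore have

$$\Pi(F^\epsilon)\ge(1-\epsilon)M/2,\qquad \pi(\mathbf p;F^\epsilon)\le2W+n\epsilon M.$$

Letting $\epsilon\to0$ gives $\rho(\mathbf p)\le4W/M$. ∎
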